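# Near-best $\mathscr L_2$ approximation by Heaviside and ReLU networks on spheres is Lipschitz, given a constant factor more units

Claude

*Autonomous unpublished manuscript*

**Abstract**

Best approximation by one-hidden-layer networks with $n$ units is known to be discontinuous. We show that in three Hilbert space settings a constant factor more units makes near-best approximation Lipschitz. The settings are Heaviside or ReLU$^k$ perceptrons without biases, on a sphere, under a Gaussian measure or on a bounded neighborhood of zero; the same perceptrons with biases, under a Cauchy-type weight; and Matérn radial-basis-functions of non-critical order on $\mathbb R^d$. For $m\ge Cn$ and $\varepsilon>0$ there is a $C$-Lipschitz map from the whole space to the networks with $m$ units whose error at every target is at most $1+Cn/m$ times the best error with $n$ units, plus $\varepsilon$. The weights can be chosen continuously. The constant $C$ depends on the dimension, the unit and the measure, but not on $n$, $m$ or $\varepsilon$. For $n$ above a constant, the order $n/m$ is optimal even among continuous maps. Hence, in these settings, lower bounds proved by continuity arguments hold for all networks.

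*Keywords:* One-hidden-layer neural networks; Near-best approximation; Lipschitz selection; Instance optimality; Nonlinear $n$-width; Interpolating wavelets

## 1. Introduction

An approximation method should be accurate for each target and should change little when the target is perturbed. For a subspace of a Hilbert space, orthogonal projection does both. A network with $n$ hidden units from a set $G$ computes an element of $\operatorname{span}_nG$, the set of linear combinations of $n$ members of $G$, and for such sets the two requirements conflict.

Kainen, Kůrková and Vogt [12] proved that for the usual units there is no continuous best approximation from $\mathscr L_p$, $1<p<\infty$, to $\operatorname{span}_nG$. For finite $G$ they also excluded continuous maps that are within an additive constant of the best error, or within a factor sufficiently close to one. For further results on such selections see [13,18,20]. Two conclusions were drawn in [12]. Stability of computation is not guaranteed, and the lower bounds of DeVore, Howard and Micchelli [8], which assume a continuous choice of parameters, are not available for networks. For deep networks those bounds can in fact be beaten [21]. For one hidden layer, substitutes based on VC-dimension lose a logarithm (see e.g. [19]).

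The positive results known to us are of a different kind. Al'brecht [1] constructed Lipschitz near-best maps onto finite-dimensional subspaces. Thresholding gives continuous $n$-term approximation from a wavelet basis [9]. Cohen et al. [6] obtained Lipschitz methods that attain the entropy rate of a compact class in Hilbert space, but their approximants are not networks, and their guarantee concerns only the worst member of the class.

Here we determine what stability costs for an individual target when the network may have $m>n$ units. We treat, in $\mathscr L_2$ and in a fixed dimension,

- (a) Heaviside and ReLU$^k$ perceptrons without biases, for inputs spread over all directions;
- (b) the same perceptrons with biases, for a Cauchy-type input weight;
- (c) Matérn radial-basis-functions of non-critical order.

Precise hypotheses are in Section 4. In each case, for $m\ge Cn$ and $\varepsilon>0$, we construct a $C$-Lipschitz map $\phi$ into $\operatorname{span}_mG$ with

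$$\|f-\phi(f)\|\le\Big(1+C\frac nm\Big)\|f-\operatorname{span}_nG\|+\varepsilon\qquad\text{for all }f .$$

The constant is independent of $n$, $m$ and $\varepsilon$, and for Heaviside units $\varepsilon=0$ is allowed. No smoothness of $f$ is assumed, and the competing $n$-unit networks may have arbitrarily large weights and arbitrarily close units. For $n$ above a constant, no continuous map improves the order $n/m$. Thus in these settings both conclusions of [12] are reversed by a constant factor in the number of units. We do not treat $p\ne2$, analytic units, or perceptrons with biases on a bounded domain.

The proof regards a network as a measure with $n$ atoms in a Sobolev space of negative order. Wavelet thresholding alone does not suffice, because a single atom generally has infinitely many non-zero coefficients. We therefore store each long unbranched chain of large coefficients in a bounded number of atoms. Chains are compressed for other purposes in [5,11]. The new point is that the resulting subspaces are nested, with orthogonal increments that have boundedly many atoms. This allows the subspace to vary with the target at a speed independent of $n$.

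Section 2 fixes notation and recalls an interpolating basis. Section 3 constructs the maps for atomic measures. Section 4 transfers them to networks and proves optimality, and Section 5 discusses the scope of the results.

## 2. Preliminaries

We write $\|f-Y\|$ for the distance from $f$ to a set $Y$, and $\operatorname{cl}Y$ for its closure. Fix $d\ge1$ and $s>d/2$ such that $\gamma:=s-d/2$ is *not an integer*. Put $k=\lfloor\gamma\rfloor$ and $\eta=\min(\gamma-k,\,k+1-\gamma)>0$.

Let $X=H^{-s}(\mathbb R^d)$ be the dual of the Sobolev space $H^s(\mathbb R^d)$, with pairing $\langle F,u\rangle$. We equip $X$ with *any* inner product $(\cdot,\cdot)$ whose norm $\|\cdot\|$ is equivalent to the usual one. The point masses $\delta_x$ belong to $X$. Let $\Sigma_n$ be the set of combinations of at most $n$ of them, and let $\sigma_n(F)=\|F-\Sigma_n\|$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$, $s$ and the norm. In Sections 2 and 3, $|x|$ is the maximum norm on $\mathbb R^d$.

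Fix an integer $r>s+1$. There are a function $\omega\in C^r(\mathbb R^d)$ and an integer $a\ge2$ with the following properties:

- $\omega(x)=0$ for $|x|\ge a$;
- $\omega(0)=1$, and $\omega$ vanishes at the other points of $\mathbb Z^d$;
- $\omega$ is a combination of the functions $\omega(2\cdot-y)$, $y\in\mathbb Z^d$;
- $\sum_{y\in\mathbb Z^d}\pi(y)\omega(\cdot-y)=\pi$ for all polynomials $\pi$ of degree at most $r$.

One takes a tensor product of Deslauriers–Dubuc functions of high order [7,10].

A *node* of *level* $j\ge0$ is a pair $\nu=(j,y)$ with $y\in2^{-j}\mathbb Z^d$. Put $\omega_\nu=\omega(2^j(\cdot-y))$, $I_ju=\sum_yu(y)\omega_{j,y}$ and $I_{-1}=0$. Then $I_iI_j=I_{\min(i,j)}$. For $u\in H^s$ and $F\in X$ define

$$u_\nu=2^{j\gamma}u(y),\qquad \Delta_\nu u=2^{j\gamma}(u-I_{j-1}u)(y),\qquad F_\nu=2^{-j\gamma}\langle F,\omega_\nu\rangle,$$

and the seminorms

$$B_\nu(F)=\max\{|F_{j,y'}|:\ |y'-y|\le4a2^{-j}\}.$$

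Let $\Lambda$ be the set of nodes with $j=0$ or $y\notin2^{1-j}\mathbb Z^d$. Outside $\Lambda$ we have $\Delta_\nu u=0$. The standard estimates for interpolating wavelets [10] are

$$\Big\|\sum_\nu c_\nu2^{-j\gamma}\omega_\nu\Big\|_{H^s}^2\lesssim\sum_\nu c_\nu^2,\qquad \sum_\nu(\Delta_\nu u)^2\lesssim\|u\|_{H^s}^2, \tag{1}$$

with sums over all nodes. The first follows by interpolation from the $\mathscr L_2$- and $H^r$-norms of the sums over single levels. For the second, choose $s'\in(d/2,s)$. The inequality $\sum_{y\in\mathbb Z^d}v(y)^2\lesssim\|v\|_{H^{s'}}^2$ handles level $0$. Together with polynomial reproduction it bounds level $j\ge1$ by a multiple of

$$2^{2js}\int\min\big(|2^{-j}\xi|^{2r},|2^{-j}\xi|^{2s'}\big)|\hat u(\xi)|^2d\xi,$$

and these bounds sum to $O(\|u\|^2_{H^s})$.

By (1), the functions $2^{-j\gamma}\omega_\nu$, $\nu\in\Lambda$, form a Riesz basis of $H^s$. Let $J_j$ be the adjoint of $I_j$, so that $J_j\delta_x=\sum_y\omega_{j,y}(x)\delta_y$. The dual Riesz basis of $X$ consists of the measures

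$$e_\nu=2^{j\gamma}(\delta_y-J_{j-1}\delta_y),\qquad\nu\in\Lambda,$$

each with $O(1)$ atoms. We have $F=\sum_\Lambda F_\nu e_\nu$, and we call the $F_\nu$, $\nu\in\Lambda$, the *coordinates* of $F$. The operator $J_j$ keeps the coordinates of level at most $j$ and deletes the others. Moreover,

$$\sum_\Lambda F_\nu^2\asymp\sum_\nu F_\nu^2\asymp\sum_\nu B_\nu(F)^2\asymp\sum_\Lambda(F,e_\nu)^2\asymp\|F\|^2. \tag{2}$$

We shall also use the inner product $(F,F')_0=\sum_\Lambda F_\nu F'_\nu$. By the refinement property of $\omega$, there is $C_0\ge1$ with

$$|F_{j,y}|\le C_0\max\{|F_{j+1,y'}|:\ |y'-y|\le a2^{-j}\}. \tag{3}$$

A *cube* is a set $Q=2^{-q}(v+[0,1)^d)+\tau$ with integer $q\ge0$, $v\in\mathbb Z^d$ and $\tau\in\{0,\frac13\}^d$. Its level is $q(Q)=q$, its side is $\ell(Q)=2^{-q}$, and $3Q$ is the closed concentric cube of side $3\ell(Q)$. The cubes with a given $\tau$ form a nested *system*. In each coordinate the two grids of level $q$ are $2^{-q}/3$ apart. Hence two points at distance less than $2^{-q}/3$ lie in a common cube of level $q$ (a familiar device; compare [4]).

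Let $P\subset\mathbb R^d$ be finite. A *mark* of $P$ is a unit cube meeting $P$, or a cube at least two of whose children meet $P$. Adding a point to $P$ preserves all marks and creates at most one in each system, so there are $O(|P|)$ marks. For distinct $z,z'\in P$,

$$\text{some mark }Q\ni z\text{ has }\ \min(1,|z-z'|)\le\ell(Q)\le6|z-z'|. \tag{4}$$

If $|z-z'|\ge1/6$, take a unit cube. Otherwise choose $q$ with $2^{-q}/6\le|z-z'|<2^{-q}/3$ and a system in which the points share a cube of level $q$, and take their smallest common cube in that system.

## 3. Existence of Lipschitz near-best approximations

We first attach a space of atomic measures to every finite set $P$. Fix an integer $L$ with $2^L\ge200a$. The *cone* and the *window* of a cube $Q$ are

$$\mathscr C(Q)=\{(j,y):\ j\le q(Q)+L,\ \operatorname{dist}(y,3Q)\le10a2^{-j}\},\qquad \mathscr W(Q)=\{(j,y)\in\mathscr C(Q):\ j\ge q(Q)\}.$$

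A cone has $O(1)$ nodes on each level, so a window has $O(1)$ nodes. Let $\mathscr C(P)$ be the union of the cones of the marks of $P$, and put

$$V(P)=\operatorname{span}\{\delta_y:\ (j,y)\in\mathscr W(Q),\ Q\text{ a mark of }P\}.$$

This space increases with $P$ and is spanned by $O(|P|)$ point masses.

We say that $Q$ *dominates* $Q_0$ if $\ell(Q)>\ell(Q_0)$ and $3Q\supseteq3Q_0$. A sufficient condition is

$$|z-x|+2\ell(Q_0)\le\ell(Q)\quad\text{for some }z\in Q,\ x\in Q_0. \tag{5}$$

For any cube $Q_0$, let $Q_0^+$ be a smallest mark dominating it, and put $p(Q_0)=q(Q_0^+)+L$. If there is none, put $p(Q_0)=-1$. Among marks, this happens exactly for the unit cubes. The *segment* $\mathscr S(Q_0)$ consists of the nodes of $\mathscr C(Q_0)$ of level greater than $p(Q_0)$.

A mark $Q$ is *long* if $0\le p(Q)<q(Q)$. Its *stem* $\mathscr Z(Q)$ then consists of the nodes of $\mathscr S(Q)$ of level at most $q(Q)$. Other marks have empty stems. Let $\mathscr N$ be the union of the sets $\mathscr S(Q)\setminus\mathscr Z(Q)$ over all marks. The nodes of such a set lie in $\mathscr W(Q)$, and they have level $0$ or level greater than $q(Q)$. For each mark choose $z_Q\in P\cap Q$. A node $(j,y)$ of $\mathscr Z(Q)$ satisfies $|y-z_Q|\le12a2^{-j}$.

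We shall use three properties.

(C1) *If $(j,y)\in\mathscr C(Q)$, $i\le j$ and $\omega_{i,y'}(y)\ne0$, then $(i,y')\in\mathscr C(Q)$.*

(C2) *The nodes of $\mathscr C(Q_0)$ of level at most $p(Q_0)$ lie in $\mathscr C(Q_0^+)$. Hence $\mathscr C(P)$ is the union of $\mathscr N$ and the stems.*

(C3) *If $Q$ is long, $z\in P$ and $|z-z_Q|\le30a2^{-p(Q)}$, then $|z-z_Q|<2\ell(Q)$.*

The first two follow from the definitions. For (C3), suppose $|z-z_Q|\ge2\ell(Q)$. By (4) and (5), a mark of side at most $6|z-z_Q|$ dominates $Q$. So $6|z-z_Q|\ge2^{L-p(Q)}\ge200a2^{-p(Q)}$, contrary to the hypothesis.

The first lemma says that a segment, however long, interacts with only boundedly many others. A *class* is an equivalence class of long marks under the relation generated by intersection of stems.

**Lemma 3.1.** *Each class has $O(1)$ members, and each node lies in the segments of $O(1)$ marks. For any cube $Q_0$, the set $\mathscr S(Q_0)$ meets the segments of $O(1)$ marks. In particular, it contains $O(1)$ nodes of $\mathscr N$.*

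**Proof.** Suppose the stems of $Q$ and $Q'$ share a node of level $j$, where $\ell(Q')\le\ell(Q)$. Then $|z_Q-z_{Q'}|\le24a2^{-j}$, so $|z_Q-z_{Q'}|<2\ell(Q')$ by (C3). If $\ell(Q)\ge4\ell(Q')$, then $Q$ dominates $Q'$ by (5), which gives $p(Q')\ge q(Q)+L>j$. This is impossible, so $\ell(Q)\le2\ell(Q')$.

Now let $Q_1,Q_2,\dots$ be long marks whose consecutive stems intersect, with sides $\ell_i$ and chosen points $z_i$. We claim that $\ell_i/\ell_1\in[\frac12,2]$ and $|z_i-z_1|<2\ell_1$ for all $i$. If this holds for $i$, then $\ell_{i+1}/\ell_1\in[\frac14,4]$ and $|z_{i+1}-z_1|<6\ell_1$. Applying (C3) to both $Q_1$ and $Q_{i+1}$ gives $|z_{i+1}-z_1|<2\min(\ell_1,\ell_{i+1})$. If the sides differed by a factor $4$, the larger mark would dominate the smaller, which would then not be long. This proves the claim and bounds the classes. A node lies in $O(1)$ windows, so it lies in $O(1)$ segments.

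For the last assertions we may assume $P\neq\emptyset$. Take $x\in Q_0$ and a point $z\in P$ nearest to $x$. Put $\rho=\max(|x-z|,\ell(Q_0))$, and define the integer $i$ by $8\rho\le2^{-i}<16\rho$. Let $Q$ be a mark and $(j,y)\in\mathscr S(Q_0)\cap\mathscr S(Q)$. Then $|x-y|$, $|x-z_Q|$, $|z-z_Q|$ and $\rho$ are all $O(2^{-j})$, so $p(Q_0)<j\le i+O(1)$. If $j\le i$, then $8\rho\le1$ and there are two cases.

- If $|z-z_Q|\ge3\rho$, then (4) gives a mark containing $z$ with side between $3\rho$ and $O(2^{-j})$. It dominates $Q_0$ by (5), so $j\le p(Q_0)+O(1)$.
- If $|z-z_Q|<3\rho$, note that $Q$ does not dominate $Q_0$, because $p(Q_0)<j\le q(Q)+L$. By (5), $\ell(Q)<6\rho$. Thus $p(Q)<i<q(Q)$, and $\mathscr S(Q)$ contains a node of level $i$ within $O(2^{-i})$ of $x$.

In every case $\mathscr S(Q)$ contains a node $(j',y')$ with $|y'-x|\lesssim2^{-j'}$ and with $j'$ within $O(1)$ of $p(Q_0)$ or of $i$. There are $O(1)$ such nodes, and each lies in $O(1)$ segments. □

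It follows that enlarging $P$ changes $V(P)$ only locally, even after orthogonalization.

**Lemma 3.2.** *Let $P'$ be obtained by adding at most two points to $P$. Then every element of $V(P')$ that is $(\cdot,\cdot)_0$-orthogonal to $V(P)$ has $O(1)$ atoms.*

**Proof.** All segments and stems refer to $P$. Let $Q_0$ be any cube, $(j,y)\in\mathscr W(Q_0)$ and $p=p(Q_0)$. Write

$$\delta_y=J_p\delta_y+(\delta_y-J_p\delta_y). \tag{6}$$

By (C1) and (C2), the first term is zero or a combination of point masses from $\mathscr W(Q_0^+)$. The second term has $O(1)$ atoms, and its coordinates are supported in $\mathscr S(Q_0)$. It is zero if $j\le p$.

For a long mark $Q$, let $Y_Q$ be the span of the measures $\delta_y-J_{p(Q)}\delta_y$ with $(q(Q),y)\in\mathscr W(Q)$. Their coordinates are supported in $\mathscr Z(Q)$. We have

$$V(P)=\operatorname{span}\{e_\nu:\nu\in\mathscr N\cap\Lambda\}+\sum_{Q\text{ long}}Y_Q .$$

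Indeed, the right side is contained in $V(P)$ by (C1) and (6). The reverse inclusion follows from (6) by induction on the level of the mark $Q_0$, since for long $Q_0$ the part of the second term on $\mathscr Z(Q_0)$ is $(J_{q(Q_0)}-J_p)\delta_y\in Y_{Q_0}$.

For each class, add its spaces $Y_Q$ and delete the coordinates in $\mathscr N$. By Lemma 3.1 the resulting space lies in the span of $O(1)$ point masses. Different classes use disjoint coordinates. So $V(P)$ is the $(\cdot,\cdot)_0$-orthogonal sum of these spaces and of the lines $\mathbb Re_\nu$, $\nu\in\mathscr N\cap\Lambda$. By Lemma 3.1 again, an element with coordinates supported in $\mathscr S(Q_0)$ is orthogonal to all but $O(1)$ of the summands.

Let $\Pi$ be the $(\cdot,\cdot)_0$-orthogonal projection onto $V(P)$. By (6), $\delta_y-\Pi\delta_y$ therefore has $O(1)$ atoms. The orthogonal complement of $V(P)$ in $V(P')$ is spanned by $O(1)$ such elements, coming from the windows of the new marks. □

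The next lemma bounds the coefficients of an atomic measure that lie below a threshold, independently of the size of the atoms.

**Lemma 3.3.** *For $g\in\Sigma_n$, $F\in X$ and $t>0$,*

$$\sum_{B_\nu(g)\le t}|g_\nu|\lesssim nt,\qquad \sum_\nu|g_\nu|\lesssim n\|g\|,\qquad \sum_{B_\nu(F)\le t}F_\nu^2\lesssim\sigma_n(F)^2+nt^2. \tag{7}$$

**Proof.** Let $P$ be the support of $g$. The nodes of $\mathscr N$ contribute $O(nt)$ to the first sum. We assign the remaining nodes with $g_\nu\ne0$ to $O(n)$ triples $(z,p,q)$.

A node of a stem $\mathscr Z(Q)$ is assigned to $(z_Q,p(Q),q(Q))$. A node $(j,y)\notin\mathscr C(P)$ has $|y-z|<a2^{-j}$ for some $z\in P$. It is assigned to $(z,p,\infty)$, where $p-L$ is the largest level of a mark containing $z$. In both cases $p<j\le q$ and $|y-z|\le12a2^{-j}$.

Fix a triple, and let $\mu$ be the restriction of $g$ to $\{x:|x-z|\le30a2^{-p}\}$. By (C3), or by (4) when $q=\infty$, the measure $\mu$ is supported within distance $2\cdot2^{-q}$ of $z$. For $p<j\le q$ put $\beta_j=\max_y|\mu_{j,y}|$. The nodes of level $j$ with $\mu_\nu\ne0$ are within $2a2^{-j}$ of $z$, and $g_\nu=\mu_\nu$ for all nodes of level $j$ within $12a2^{-j}$ of $z$. So there are $O(1)$ assigned nodes of level $j$, and each satisfies $|g_\nu|\le\beta_j\le B_\nu(g)$.

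We claim that for integers $p<j_0\le j\le j_1\le q$,

$$\beta_j\lesssim2^{-\eta(j-j_0)}\beta_{j_0}+2^{-\eta(j_1-j)}\beta_{j_1}. \tag{8}$$

Write $\omega_{j,y}=\pi+v$, where $\pi$ is the Taylor polynomial of degree $k$ at $z$. We have $\pi=I_{j_0}\pi$, and $|\pi|\lesssim2^{k(j-j_0)}$ within $2a2^{-j_0}$ of $z$. Hence

$$2^{-j\gamma}|\langle\mu,\pi\rangle|\lesssim2^{-(\gamma-k)(j-j_0)}\beta_{j_0}.$$

Also $v=I_{j_1}v$, and $|v|\lesssim2^{-(k+1)(j_1-j)}$ within $2a2^{-j_1}$ of $z$. Hence

$$2^{-j\gamma}|\langle\mu,v\rangle|\lesssim2^{-(k+1-\gamma)(j_1-j)}\beta_{j_1}.$$

This proves (8). Given finitely many levels with $\beta_j\le t$, apply (8) with $j_0$ the least and $j_1$ the greatest of them. The sum of their $\beta_j$ is $O(t)$, and the first inequality follows. The second is the case $t=\max_\nu|g_\nu|\lesssim\|g\|$.

For the third, take any $g\in\Sigma_n$ and a node with $B_\nu(F)\le t$. If $B_\nu(F-g)>t$, then $F_\nu^2\le B_\nu(F-g)^2$. Otherwise $B_\nu(g)\le2t$ and $F_\nu^2\le4t|g_\nu|+2(F-g)_\nu^2$. Sum, use (2) and the first inequality, and take the infimum over $g$. □

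The last lemma rests on a discrete Hardy inequality. It shows that the error of projection onto $V(P)$ is controlled by the coefficients outside the cone.

**Lemma 3.4.** *Let $D\in X$ be $(\cdot,\cdot)_0$-orthogonal to $V(P)$. There are numbers $c_\nu$ such that*

$$(F,D)_0=\sum_{\nu\notin\mathscr C(P)}c_\nu F_\nu\quad(F\in X),\qquad \sum c_\nu^2\lesssim\|D\|^2,\qquad\sum|c_\nu|\lesssim\sum_\Lambda|D_\nu| .$$

**Proof.** Let $u=\sum_\Lambda D_\nu2^{-j\gamma}\omega_\nu$. Then $(F,D)_0=\langle F,u\rangle$, $\Delta_\nu u=D_\nu$ on $\Lambda$, and $u$ vanishes at all window points of marks. We first show that

$$\|(u_\nu)_{\nu\in\mathscr C(P)}\|\lesssim\|(\Delta_\nu u)_\nu\|\quad\text{in both }\ell_1\text{ and }\ell_2. \tag{9}$$

On $\mathscr N$ we have $u_\nu=0$. Let $\nu=(j,y)\in\mathscr Z(Q)$, and write $z,p,q$ for $z_Q,p(Q),q(Q)$. Because of the window of $Q^+$, the function $I_pu$ vanishes within $9a2^{-p}$ of $3Q$, hence at $y$ and near $z$. Because of the window of $Q$, the function $I_qu$ vanishes near $z$. Also $I_qu(y)=u(y)$. Let $v_i=(I_i-I_{i-1})u$, and let $\pi_i$ be its Taylor polynomial of degree $k$ at $z$. It follows that

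$$u(y)=\sum_{p<i\le q}(v_i-\pi_i)(y).$$

Here $v_i=2^{-i\gamma}\sum_{y'}(\Delta_{i,y'}u)\,\omega_{i,y'}$. Let $\alpha_i$ be the maximum of $|\Delta_{i,y'}u|$ over $(i,y')\in\mathscr Z(Q)$. For $i<j$, only nodes of $\mathscr Z(Q)$ affect $v_i$ on $[z,y]$, so

$$|(v_i-\pi_i)(y)|\lesssim\alpha_i2^{-i\gamma}2^{-(j-i)(k+1)}.$$

For $i\ge j$ we have $|\pi_i(y)|\lesssim\alpha_i2^{-i\gamma}2^{(i-j)k}$. Moreover $|v_j(y)|\le\alpha_j2^{-j\gamma}$, and $v_i(y)=0$ for $i>j$. Therefore $|u_\nu|\lesssim\sum_i2^{-\eta|i-j|}\alpha_i$. Young's inequality on each stem, together with the bounded overlap of stems, gives (9).

Now put $U_j=\sum_{(j,y)\in\mathscr C(P)}u(y)\omega_{j,y}$ and $U_{-1}=0$. Since $U_j=0$ for large $j$,

$$u=\sum_{j\ge0}\big[(I_ju-U_j)-(I_{j-1}u-U_{j-1})\big].$$

The $j$th bracket is fixed by $I_j$, so it equals $\sum_yc_{j,y}2^{-j\gamma}\omega_{j,y}$, where $c_{j,y}$ is $2^{j\gamma}$ times its value at $y$. By (C1), $c_\nu=0$ for $\nu\in\mathscr C(P)$. For the other nodes, $c_\nu=\Delta_\nu u+2^{j\gamma}U_{j-1}(y)$. The bounds follow from (9), and pairing with $F$ gives the identity. □

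Fix $n\ge1$ and $\varepsilon\ge0$, and put $\rho(F)=\sigma_n(F)+\varepsilon$. This function is $1$-Lipschitz. We call a map $\Phi:X\to X$ *locally $m$-atomic* if each $F$ with $\rho(F)>0$ has a neighborhood on which all values of $\Phi$ are combinations of the same $m$ point masses at dyadic points.

Our first theorem gives a Lipschitz map that is near-best up to a constant factor. The averaging over level sets in its proof is the Lovász extension [17] of a set function.

**Theorem 3.5.** *There is an $O(1)$-Lipschitz, locally $O(n)$-atomic map $\Phi:X\to X$ with $\|F-\Phi(F)\|\lesssim\rho(F)$ for all $F$.*

**Proof.** If $\rho(F)=0$, put $\Phi(F)=F$. Otherwise let $t=\rho(F)/\sqrt n$. For a finite set $A$ of nodes, let $P_A$ consist of the points $y$ and $y+(2^{-j},0,\dots,0)$ for $(j,y)\in A$. Let $\Pi_A$ be the $(\cdot,\cdot)_0$-orthogonal projection onto $V(P_A)$. Define

$$w_\nu(F)=\min\Big\{1,\ \Big(\frac{|F_\nu|}t-1\Big)_+,\ \Big(5C_0-\frac{B_\nu(F)}t\Big)_+\Big\},\qquad \Phi(F)=\int_0^1\Pi_{\{\nu:\,w_\nu(F)>\lambda\}}F\,d\lambda .$$

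Put

$$A_0=\{\nu:|F_\nu|\ge3t,\ B_\nu(F)\le3C_0t\},\qquad \bar A=\{\nu:|F_\nu|\ge t/2,\ B_\nu(F)\le6C_0t\}.$$

By (7), $|\bar A|\lesssim n$. For all $F'$ in a neighborhood of $F$, the weights $w_\nu(F')$ equal $1$ on $A_0$ and vanish outside $\bar A$. So $\Phi(F')\in V(P_{\bar A})$, and $\Phi$ is locally $O(n)$-atomic.

We claim that

$$B_\nu(F)\le3C_0t\quad\text{whenever }A\supseteq A_0\text{ and }\nu\notin\mathscr C(P_A). \tag{10}$$

Suppose $B_{j,y}(F)>3C_0t$. By (3), some node $\nu'$ of level $j+1$ within $5a2^{-j}$ of $y$ has $|F_{\nu'}|>3t$. Either $\nu'\in A_0$, or $B_{\nu'}(F)>3C_0t$ and we repeat the step. By (2) the process stops, at some $(j',y')\in A_0$ with $j'>j$ and $|y'-y|\le10a2^{-j}$. By (4), a mark of $P_A$ of side at most $6\cdot2^{-j'}$ contains $y'$. Its cone contains $(j,y)$, which proves (10).

For $A\supseteq A_0$, apply Lemma 3.4 to $D=F-\Pi_AF$. Since $(D,D)_0=(F,D)_0$, (10) and (7) give

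$$\|D\|^2\lesssim\sum_{B_\nu(F)\le3C_0t}F_\nu^2\lesssim\rho(F)^2.$$

Averaging over $\lambda$ yields the error bound.

For the Lipschitz bound, keep $F$ fixed. On the convex set of vectors $w\in[0,1]^{\bar A}$ that equal $1$ on $A_0$, consider

$$\Psi(w)=\int_0^1\Pi_{\{w>\lambda\}}F\,d\lambda .$$

Enumerate $\bar A\setminus A_0$ in any order as $\nu_1,\nu_2,\dots$, and let $A_i=A_0\cup\{\nu_1,\dots,\nu_i\}$. On the simplex where $w_{\nu_1}\ge w_{\nu_2}\ge\cdots$,

$$\Psi(w)=\Pi_{A_0}F+\sum_iw_{\nu_i}D_i,\qquad D_i=(\Pi_{A_i}-\Pi_{A_{i-1}})F .$$

The $D_i$ are mutually $(\cdot,\cdot)_0$-orthogonal, and each has $O(1)$ atoms by Lemma 3.2. By Lemma 3.4 for $P_{A_{i-1}}$, by (10), and by the second inequality of (7),

$$\|D_i\|^2\asymp(F,D_i)_0\lesssim t\sum_\Lambda|(D_i)_\nu|\lesssim t\|D_i\| .$$

So $\|D_i\|\lesssim t$. By orthogonality, $\|\Psi(w)-\Psi(w')\|\lesssim t\|w-w'\|_{\ell_2}$ on each simplex, and hence on their convex union.

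Let $F'$ be near $F$, with threshold $t'$. On $\bar A$ the quotients $|F_\nu|/t$ and $B_\nu(F)/t$ are bounded, so

$$t\,|w_\nu(F')-w_\nu(F)|\lesssim B_\nu(F'-F)+|t'-t| .$$

Since $|\bar A|\lesssim n$ and $\sqrt n\,|t'-t|\le\|F'-F\|$, we get $t\|w(F')-w(F)\|_{\ell_2}\lesssim\|F'-F\|$. The projections $\Pi_A$ are uniformly bounded, and therefore

$$\|\Phi(F')-\Phi(F)\|\lesssim\|F'-F\|+\|\Psi(w(F'))-\Psi(w(F))\|\lesssim\|F'-F\|.$$

If $\rho(F)=0$, the same bound follows from $\|\Phi(F')-F'\|\lesssim\rho(F')\le\|F'-F\|$. Thus the bound holds near every $F$ with one constant. Applying it along line segments shows that $\Phi$ is Lipschitz on $X$. □

The constant factor can be brought close to one by a sparse correction. We use an $\ell_1$-penalty that is switched off at large coefficients, an idea taken from concave penalties in statistics [22]. The error estimate follows the pattern of sharp oracle inequalities [14].

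**Theorem 3.6.** *There is a constant $C$, depending only on $d$, $s$ and the norm of $X$, with the following property. For $n\ge1$, $m\ge Cn$ and $\varepsilon\ge0$ there is a $C$-Lipschitz, locally $m$-atomic map $\phi_X:X\to X$ such that*

$$\|F-\phi_X(F)\|^2\le\sigma_n(F)^2+C\frac nm\big(\sigma_n(F)+\varepsilon\big)^2\qquad(F\in X).$$

**Proof.** Let $M\ge n$, and let $\kappa>0$ be a small constant. If $\rho(F)=0$, put $\phi_X(F)=F$. Otherwise put $Y=F-\Phi(F)$ and $t=\rho(F)/\sqrt M$. For $v\in X$ let $\tau_\nu=(t-\kappa B_\nu(v))_+$, and let $h$ be the unique minimizer of

$$\tfrac12\|Y-h\|^2+\sum_\Lambda\tau_\nu|h_\nu| .$$

Comparison with zero gives $\|Y-h\|\le\|Y\|$. Varying one coordinate gives

$$|(Y-h,e_\nu)|\le\tau_\nu,\qquad(Y-h,e_\nu)h_\nu=\tau_\nu|h_\nu|. \tag{11}$$

In particular, for $\nu\in\Lambda$,

$$h_\nu\ne0\ \Longrightarrow\ |(Y-h,e_\nu)|\ge t/2\ \text{ or }\ \kappa B_\nu(v)\ge t/2, \tag{12}$$

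so $h$ has finitely many non-zero coordinates.

Let $h'$ correspond to other data $Y',t',v'$, and let $N$ be the number of coordinates at which $h$ or $h'$ is non-zero. Using (11) for both minimizers, we get

$$\|h-h'\|^2\le(Y-Y',h-h')+\sum_\Lambda|\tau_\nu-\tau'_\nu|\,|h_\nu-h'_\nu| .$$

By (2), if $\kappa$ is small enough, this implies

$$\|h-h'\|\le\|Y-Y'\|+O(\sqrt N)\,|t-t'|+\tfrac12\|v-v'\|. \tag{13}$$

For fixed $F$, the map $v\mapsto h$ is thus a contraction. From now on $h=h(F)$ denotes its fixed point, and we set

$$\phi_X(F)=\Phi(F)+h(F).$$

We have $\|h\|\le2\|Y\|\lesssim t\sqrt M$. By (2), only $O(M)$ nodes satisfy the condition on the right of (12), even with $t/4$ in place of $t/2$. So $N\lesssim M$ in (13), and $h(F)$ is $O(1)$-Lipschitz where $\rho>0$. The enlarged set of nodes contains the non-zero coordinates of $h(F')$ for all $F'$ near $F$, so $\phi_X$ is locally $O(M)$-atomic. Since $\|F-\phi_X(F)\|\le\|Y\|\lesssim\rho(F)$, points with $\rho=0$ are treated as in Theorem 3.5. Hence $\phi_X$ is $O(1)$-Lipschitz on $X$.

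To estimate the error, take $g^*\in\Sigma_n$ and put $g=g^*-\Phi(F)$, which has $O(n)$ atoms. Expand $\|F-g^*\|^2=\|(Y-h)+(h-g)\|^2$ and use (11):

$$\|Y-h\|^2+\|h-g\|^2\le\|F-g^*\|^2+2\sum_\Lambda\tau_\nu\big(|g_\nu|-|h_\nu|\big).$$

By (7), the terms with $B_\nu(g)\le2t/\kappa$ sum to at most $O(nt^2)$. Any other term with $\tau_\nu>0$ has $B_\nu(h)<t/\kappa$, and hence $B_\nu(g-h)>t/\kappa$. Such a term is at most $\kappa B_\nu(g-h)^2$. For small $\kappa$, (2) shows that twice their sum is at most $\|h-g\|^2$. Consequently

$$\|F-\phi_X(F)\|^2\le\|F-g^*\|^2+O(nt^2).$$

Take the infimum over $g^*$, and choose $M$ to be a sufficiently small constant multiple of $m$. □

## 4. Application to neural networks

A one-hidden-layer network computes $\sum_iw_ig_{\theta_i}$, where $G=\{g_\theta:\theta\in\mathscr A\}$ is the set of hidden unit functions. In this section $|x|$ is the Euclidean norm, $d\ge1$, $k\ge0$ is an integer, and $t_+^0$ is the Heaviside function. We consider three kinds of pairs $(H,G)$.

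**(a) Perceptrons without biases.** Here $\mathscr A=S^d$, $g_\theta(x)=(\theta\cdot x)_+^k$ and $H=\mathscr L_2(\mu)$, where $\mu$ is a measure on $\mathbb R^{d+1}\setminus\{0\}$. We assume that the image of $|x|^{2k}\mu$ under $x\mapsto x/|x|$ has a density on $S^d$ between two positive constants. Examples are surface measure on $S^d$, any non-degenerate Gaussian measure, and Lebesgue measure on a bounded measurable neighborhood of zero.

**(b) Perceptrons with biases.** Here $\mathscr A=S^d$, $g_{(v,b)}(x)=(v\cdot x+b)_+^k$ and $H=\mathscr L_2(\mu)$. The measure $\mu$ on $\mathbb R^d$ has a density between two positive multiples of $(1+|x|^2)^{-k-(d+1)/2}$. For $k=0$ this includes the Cauchy distribution.

**(c) Matérn radial-basis-functions.** Here $\mathscr A=\mathbb R^d$, $H=\mathscr L_2(\mathbb R^d)$ and $g_\theta=g_0(\cdot-\theta)$, where $\hat g_0(\xi)=(1+|\xi|^2)^{-s/2}$. The order is *non-critical*: $s-d/2$ is positive and not an integer.

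In (a) and (b) we put $s=k+(d+1)/2$, so that $\gamma=k+\frac12$. Constants may now depend on $(H,G)$. The next lemma relates networks to atomic measures. For perceptrons it uses the harmonic analysis on the sphere that is standard in this subject [2,16].

**Lemma 4.1.** *In each case let $H_0=\operatorname{cl}\operatorname{span}G$. There are an integer $K$ and bounded linear maps $E:H_0\to X$ and $R:X\to H_0$ such that $RE$ is the identity,*

$$Eg_\theta\in\operatorname{cl}\Sigma_K\quad(\theta\in\mathscr A),\qquad R\delta_y\in\operatorname{span}_KG\quad(y\in\mathbb R^d),$$

*and $R$ is bounded below on the elements of $X$ supported in some ball.*

**Proof.** In (c), let $R$ be convolution with $g_0$ and let $E=R^{-1}$.

For (a) and (b) we work on $S^d$. Put

$$T\delta_\theta=\tfrac12\operatorname{sgn}(\theta\cdot x)(\theta\cdot x)^k=\tfrac12\big[(\theta\cdot x)_+^k-(-1)^k(-\theta\cdot x)_+^k\big],$$

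so that $(\theta\cdot x)_+^k=T\delta_\theta+\frac12(\theta\cdot x)^k$. By the Funk–Hecke formula (see [2, Appendix D], [16, Section 3]), convolution $T$ with this kernel annihilates the spherical harmonics of degree $l\equiv k\pmod2$. It multiplies those of degree $l\equiv k+1$ by

$$\frac{c_{d,k}}{\Gamma\big(\frac{k-l+2}2\big)\,\Gamma\big(\frac{k+l+d+1}2\big)},\qquad c_{d,k}\neq0.$$

These numbers are non-zero, with modulus $\asymp(1+l)^{-s}$. Let $W\subset\mathscr L_2(S^d)$ be the subspace of functions of parity $(-1)^{k+1}$. Then $T:H^{-s}(S^d)\to W$ is bounded, and it is an isomorphism on the distributions of that parity. Let $T^{-1}$ be the inverse of this isomorphism. Note that $T^{-1}T\delta_\theta$ has two atoms.

Choose finitely many smooth charts $\zeta_i$ on $S^d$ with disjoint bounded images in $\mathbb R^d$, and a subordinate smooth partition of unity $\chi_i$. Choose also smooth $\tilde\chi_i$, compactly supported in the chart domains and equal to $1$ on the support of $\chi_i$. Let $E_0$ and $R_0$ be the adjoints of

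$$u\mapsto\sum_i\chi_i\,(u\circ\zeta_i)\qquad\text{and}\qquad v\mapsto\sum_i(\tilde\chi_iv)\circ\zeta_i^{-1}.$$

Then $E_0:H^{-s}(S^d)\to X$ and $R_0:X\to H^{-s}(S^d)$ are bounded, and $R_0E_0$ is the identity. Both maps send a point mass to a measure with $O(1)$ atoms.

In (a), the norm of a $k$-homogeneous function is equivalent to the norm of its restriction to $S^d$. Let $\pi_1,\dots,\pi_N$ be a basis of the span of the powers $(\theta\cdot x)^k$, chosen among these powers. Each $\pi_i$ lies in $\operatorname{span}_2G$, and each $f\in H_0$ is uniquely $f_W+\sum_i\alpha_i\pi_i$ with $f_W\in W$. Choose points $y_i$ and test functions $b_i$, located and supported away from the chart images, with $b_i(y_i)=1$ and $b_i(y_{i'})=0$ for $i'\ne i$. Then

$$Ef=E_0T^{-1}f_W+\sum_i\alpha_i\delta_{y_i},\qquad RF=TR_0F+\sum_i\langle F,b_i\rangle\pi_i$$

satisfy $REf=f$ and the two inclusions. The range of $R$ lies in $H_0$ because point masses span a dense subspace of $X$.

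In (b), substitute $\xi=(x,1)/\sqrt{1+|x|^2}$ and multiply functions by $(1+|x|^2)^{-k/2}$. This identifies $H$ with $\mathscr L_2$ of the upper hemisphere, up to equivalence of norms, and turns $g_\theta$ into $(\theta\cdot\xi)_+^k$. Extension by parity identifies that space with $W$. Put $E=E_0T^{-1}$ and $R=TR_0$.

It remains to treat the polynomial part of $g_\theta$. Write $\xi=(\xi',\xi_{d+1})$. The monomial $\xi'^{\alpha}\xi_{d+1}^{k-|\alpha|}$ extends to $\operatorname{sgn}(\xi_{d+1})\,\xi'^{\alpha}\xi_{d+1}^{k-|\alpha|}$. This is a multiple of the derivative $\partial_v^\alpha$ at $v=0$ of

$$\operatorname{sgn}(v\cdot\xi'+\xi_{d+1})\,(v\cdot\xi'+\xi_{d+1})^k .$$

As $|\alpha|\le k$, the corresponding difference quotients are uniformly bounded and converge almost everywhere. Each is the image under $T$ of a measure with at most $2^k$ atoms. Hence $Eg_\theta\in\operatorname{cl}\Sigma_K$ for a suitable $K$.

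Finally, in (a) and (b), take a closed ball in the image of $\{\tilde\chi_1=1\}$ whose preimage is disjoint from its antipode. A distribution supported on this preimage is recovered from its component of parity $(-1)^{k+1}$ by multiplication with a fixed smooth function. So $R$ is bounded below on distributions supported in the ball. □

We can now state the main result.

**Theorem 4.2.** *Let $(H,G)$ be as in* (a), (b) *or* (c). *There is a constant $C$ such that, for all $n\ge1$, $m\ge Cn$ and $\varepsilon>0$, there is a $C$-Lipschitz map $\phi:H\to\operatorname{span}_mG$ with*

$$\|f-\phi(f)\|\le\Big(1+C\frac nm\Big)\|f-\operatorname{span}_nG\|+\varepsilon\qquad(f\in H). \tag{14}$$

*It has the form $\phi(f)=\sum_{j=1}^mw_j(f)g_{\theta_j(f)}$ with continuous $w_j:H\to\mathbb R$ and $\theta_j:H\to\mathscr A$.*

*For $\varepsilon=0$ there is a $C$-Lipschitz map satisfying* (14) *with values in $\operatorname{span}_mG\cup\operatorname{cl}\operatorname{span}_nG$. If $\gamma<1$, in particular for Heaviside units, its values lie in $\operatorname{span}_mG$.*

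**Proof.** Give $X$ the equivalent Hilbert norm

$$\big(\|RF\|_H^2+\|F-ERF\|_{H^{-s}}^2\big)^{1/2}.$$

Then $E$ is an isometry, $\|R\|\le1$, and $\sigma_{Kn}(Ef)\le\|f-\operatorname{span}_nG\|$ for $f\in H_0$. Take $\phi_X$ from Theorem 3.6, with $Kn$ and $\lfloor m/2K\rfloor$ in place of $n$ and $m$, and with a small multiple of $\varepsilon$ in place of $\varepsilon$. Let $f_0$ be the orthogonal projection of $f$ onto $H_0$, and put

$$\phi(f)=R\,\phi_X(Ef_0).$$

The Lipschitz bound is inherited from $\phi_X$. Adding $\|f-f_0\|^2$ to both sides of the estimate of Theorem 3.6 gives (14).

The value $\phi(f)$ lies in $\operatorname{span}_mG$ unless $\varepsilon=0$ and $\sigma_{Kn}(Ef_0)=0$. To confine the exceptional values to $\operatorname{cl}\operatorname{span}_nG$, observe that the proofs of Theorems 3.5 and 3.6 use only two properties of $\rho$: it is $1$-Lipschitz, and it is at least the error of best approximation. For $\varepsilon=0$ we therefore run them with

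$$\rho(F)=\|F-E(\operatorname{span}_nG)\|\ge\sigma_{Kn}(F).$$

Since $\rho(Ef_0)=\|f_0-\operatorname{span}_nG\|$, (14) still holds, and an exceptional value is $f_0\in\operatorname{cl}\operatorname{span}_nG$.

A limit in $X$ of elements of $\Sigma_N$ is supported on at most $N$ points, so it is a combination of derivatives of point masses. If $\gamma<1$, no derivative of positive order can occur in an element of $X$. Then $\Sigma_N$ is closed, and $\operatorname{cl}\operatorname{span}_nG\subseteq R\Sigma_{Kn}\subseteq\operatorname{span}_mG$.

It remains to choose continuous weights when $\varepsilon>0$. Fix an expression of $R\delta_y$ by $K$ units for each dyadic $y$. Point masses are linearly independent, so

$$\phi(f)=\sum_{i\ge1}c_i(f)g_{a_i}$$

with fixed $a_i\in\mathscr A$ and continuous $c_i$. Near each $f$, all $c_i$ outside a set of at most $m/2$ indices vanish. Average the indicators of these index sets with a locally finite partition of unity. This gives a locally finite family of continuous functions $\lambda_i\ge0$ with $\sum_i\lambda_i\le m/2$ and $\lambda_i=1$ wherever $c_i\neq0$.

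Lay open intervals of lengths $2\lambda_1,2\lambda_2,\dots$ end to end, starting at $0$. For $j=1,\dots,m$, let $d_{ij}$ be the distance from $j$ to the complement of the $i$th interval. These functions are continuous in $f$, and for each $j$ at most one is non-zero. If $c_i\ne0$, then $d_{ij}\ge\frac12$ for some $j$.

Fix $a_0\in\mathscr A$ and paths $a_i(\cdot):[0,\infty)\to\mathscr A$ that start at $a_0$ and equal $a_i$ on $[\frac14,\infty)$. Put $\theta_j=a_i(d_{ij})$ if $d_{ij}>0$, and $\theta_j=a_0$ if there is no such $i$. Put

$$w_j=\sum_{i:\,c_i\ne0}c_i\,\frac{(d_{ij}-\frac14)_+}{\sum_{j'}(d_{ij'}-\frac14)_+}.$$

The fractions lie in $[0,1]$ and are continuous where $c_i\ne0$. So $w_j$ and $\theta_j$ are continuous, and $\sum_jw_jg_{\theta_j}=\phi(f)$. □

The excess factor in (14) has the right order, even if the Lipschitz condition is dropped and any additive constant is allowed. As in [8], the obstruction is the Borsuk–Ulam theorem [3].

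**Theorem 4.3.** *Let $(H,G)$ be as in* (a), (b) *or* (c). *There are $n_0$ and $c>0$ with the following property. Let $m\ge n\ge n_0$ and $\lambda,\beta\ge0$. If a continuous map $\psi:H\to\operatorname{cl}\operatorname{span}_mG$ satisfies*

$$\|f-\psi(f)\|\le\lambda\|f-\operatorname{span}_nG\|+\beta\qquad(f\in H),$$

*then $\lambda\ge1+cn/m$.*

**Proof.** Infinitely many $e_\nu$ are supported in the ball of Lemma 4.1. Their images under $R$ form a Riesz sequence $v_1,v_2,\dots$ in $\operatorname{span}_{n_0}G$, for some $n_0$.

Apply Theorem 4.2 with $m$ in place of $n$ and with $\varepsilon=1$. It assigns to each $g\in\operatorname{cl}\operatorname{span}_mG$, continuously, a vector of $N$ real parameters describing a network within distance $1$ of $g$. Here $m\le N\lesssim m$.

Consider the sphere of radius $\varrho$ in $\operatorname{span}\{v_1,\dots,v_{N+1}\}$. By the Borsuk–Ulam theorem it contains an $f$ for which $\psi(f)$ and $\psi(-f)$ receive the same parameters. Then $\|\psi(f)-\psi(-f)\|\le2$, and so

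$$\varrho\le\lambda\|f-\operatorname{span}_nG\|+\beta+1 .$$

We have $\sum_{i\le N+1}(f,v_i)^2\gtrsim\varrho^2$. The $\lfloor n/n_0\rfloor$ largest terms sum to at least a constant times $\varrho^2n/m$. By the upper Riesz bound, the same lower estimate holds for the squared norm of the projection of $f$ onto the span of the corresponding $v_i$. This span lies in $\operatorname{span}_nG$. Hence

$$\|f-\operatorname{span}_nG\|^2\le(1-2cn/m)\varrho^2$$

for a constant $c\in(0,\frac12)$. Letting $\varrho\to\infty$ gives $\lambda\ge(1-2cn/m)^{-1/2}\ge1+cn/m$. □

For a non-empty set $\mathscr K\subseteq H$, let $d(\mathscr K,Y)=\sup_{f\in\mathscr K}\|f-Y\|$ be its deviation from $Y$. The continuous nonlinear width $\delta_N(\mathscr K)$ of [8] is the infimum of $\sup_{f\in\mathscr K}\|f-M(b(f))\|$ over continuous maps $b:\mathscr K\to\mathbb R^N$ and $M:\mathbb R^N\to H$.

**Corollary 4.4.** *Let $(H,G)$ be as in* (a), (b) *or* (c). *For every non-empty $\mathscr K\subseteq H$, $n\ge1$ and $m\ge Cn$,*

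$$\delta_{(d+2)m}(\mathscr K)\le\Big(1+C\frac nm\Big)\,d(\mathscr K,\operatorname{span}_nG).$$

**Proof.** Let $b(f)$ be the vector of parameters in Theorem 4.2, and let $M$ send parameters to their network. In (a) and (b), extend $\theta\mapsto g_\theta$ continuously to $\mathbb R^{d+1}$ by $|\theta|g_{\theta/|\theta|}$. Now let $\varepsilon\to0$. □

## 5. Discussion

In settings (a)–(c), and for $n\ge n_0$ and $m\ge Cn$, the smallest factor attainable by a continuous method with $m$ units, relative to the best approximation with $n$ units, is $1+\Theta(n/m)$. The same order is attained with a Lipschitz constant independent of $n$ and $m$. So the obstruction found in [12] persists for every finite $m$, but its size is only of order $n/m$.

Two transfer principles follow. Any upper bound on the deviation of a class from $\operatorname{span}_nG$, however it was proved, is attained up to constants by a Lipschitz method with $O(n)$ units. Conversely, by Corollary 4.4, any lower bound on continuous widths applies to networks with arbitrary weights, chosen in an arbitrary way. For example, the functions of parity $(-1)^{k+1}$ in the unit ball of $H^\alpha(S^d)$, $\alpha>0$, contain an $\mathscr L_2$-ball of radius $\asymp N^{-\alpha/d}$ in a space of spherical harmonics of dimension $N+1$. By the Borsuk–Ulam theorem and Corollary 4.4, their deviation from $\operatorname{span}_nG$ is at least a constant times $n^{-\alpha/d}$, with no logarithmic loss. This contrasts with deep networks, for which discontinuous selection improves the rate [21].

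Several limitations should be noted. The Lipschitz estimate concerns input/output functions; the weights are only shown to be continuous, and only for $\varepsilon>0$. For $k\ge1$, some slack is unavoidable in (a) and (b), because difference quotients of two units converge to functions less smooth than any network. Our constants grow at least exponentially with $d$. The construction uses the number $\|f-\operatorname{span}_nG\|$ or its analogue in $X$, and we make no claim about computational cost.

The main remaining case is that of perceptrons with biases on a bounded domain. For Heaviside units on a cube, best approximations are known to exist [15]. However, a unit whose hyperplane barely meets the domain can be small there without being small on the sphere, so the operator $E$ of Lemma 4.1 is no longer bounded. Whether Theorem 4.2 holds in that case for $d\ge2$, in $\mathscr L_p$ with $p\ne2$, or for Gaussian and hyperbolic tangent units, is not settled here.

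## References

[1] P.V. Al'brecht, Orders of moduli of continuity of operators of almost best approximation, Russian Acad. Sci. Sb. Math. 83 (1995) 1–22.

[2] F. Bach, Breaking the curse of dimensionality with convex neural networks, J. Mach. Learn. Res. 18 (19) (2017) 1–53.

[3] K. Borsuk, Drei Sätze über die $n$-dimensionale euklidische Sphäre, Fund. Math. 20 (1933) 177–190.

[4] T.M. Chan, Approximate nearest neighbor queries revisited, Discrete Comput. Geom. 20 (1998) 359–373.

[5] A. Cohen, R. DeVore, P. Petrushev, H. Xu, Nonlinear approximation and the space $BV(\mathbb R^2)$, Amer. J. Math. 121 (1999) 587–628.

[6] A. Cohen, R. DeVore, G. Petrova, P. Wojtaszczyk, Optimal stable nonlinear approximation, Found. Comput. Math. 22 (2022) 607–648.

[7] G. Deslauriers, S. Dubuc, Symmetric iterative interpolation processes, Constr. Approx. 5 (1989) 49–68.

[8] R. DeVore, R. Howard, C. Micchelli, Optimal nonlinear approximation, Manuscripta Math. 63 (1989) 469–478.

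[9] R. DeVore, G. Kyriazis, D. Leviatan, V.M. Tikhomirov, Wavelet compression and nonlinear $n$-widths, Adv. Comput. Math. 1 (1993) 197–214.

[10] D.L. Donoho, Interpolating wavelet transforms, Technical Report, Department of Statistics, Stanford University, 1992.

[11] C. Fefferman, A. Israel, G.K. Luli, Sobolev extension by linear operators, J. Amer. Math. Soc. 27 (2014) 69–145.

[12] P.C. Kainen, V. Kůrková, A. Vogt, Approximation by neural networks is not continuous, Neurocomputing 29 (1999) 47–56.

[13] P.C. Kainen, V. Kůrková, A. Vogt, Continuity of approximation by neural networks in $L_p$ spaces, Ann. Oper. Res. 101 (2001) 143–147.

[14] V. Koltchinskii, K. Lounici, A.B. Tsybakov, Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion, Ann. Statist. 39 (2011) 2302–2329.

[15] P.C. Kainen, V. Kůrková, A. Vogt, Best approximation by linear combinations of characteristic functions of half-spaces, J. Approx. Theory 122 (2003) 151–159.

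[16] X. Liu, T. Mao, J. Xu, Integral representations of Sobolev spaces via ReLU$^k$ activation function and optimal error estimates for linearized networks, arXiv:2505.00351, 2025.

[17] L. Lovász, Submodular functions and convexity, in: Mathematical Programming: The State of the Art, Springer, Berlin, 1983, pp. 235–257.

[18] P. Petersen, M. Raslan, F. Voigtlaender, Topological properties of the set of functions generated by neural networks of fixed size, Found. Comput. Math. 21 (2021) 375–444.

[19] J.W. Siegel, Optimal approximation of zonoids and uniform approximation by shallow neural networks, arXiv:2307.15285, 2023.

[20] I.G. Tsar'kov, Continuous $\varepsilon$-selection, Sb. Math. 207 (2016) 267–285.

[21] D. Yarotsky, Optimal approximation of continuous functions by very deep ReLU networks, in: Proceedings of the 31st Conference on Learning Theory, 2018, pp. 639–649.

[22] C.-H. Zhang, Nearly unbiased variable selection under minimax concave penalty, Ann. Statist. 38 (2010) 894–942.
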